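\documentclass{article}
\usepackage{amsmath}
\title{A Short Proof of the Zero-Dimensionality \\ of the Fisher-Bingham System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\def\QED{Q.E.D. \bigbreak}

\begin{document}
\maketitle

We give a short proof of the theorem of Sei et al.\ that $2n+2$ explicit
monomials span, over the field of rational functions, all differential
operators modulo the Fisher-Bingham system on the sphere $S^n$, $n\geq 1$.
We also recover Koyama's theorem that the system is holonomic,
by reading off the leading monomials of its generators.

\section{Introduction}

The holonomic gradient descent \cite{source} minimizes a function by
integrating differential equations for a finite vector of its derivatives.
To use it for a given function, one has to know finitely many derivatives
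in terms of which all the others can be expressed.

Let us make this precise. We consider the rings of differential operators
$$
D={\bf C}\langle z_1,\ldots,z_d,\partial_{z_1},\ldots,\partial_{z_d}\rangle,
\qquad
R=K\langle \partial_{z_1},\ldots,\partial_{z_d}\rangle,
$$
where $K={\bf C}(z_1,\ldots,z_d)$, and write $\bullet$ for their action on
functions. A left ideal $I$ of $R$ is {\it zero-dimensional} if
$\dim_K R/I$ is finite. A left ideal $J$ of $D$ is {\it holonomic} if
$\dim_{\bf C}D_k/(D_k\cap J)=O(k^d)$, where $D_k$ is the span of the monomials
$z^\alpha\partial_z^\beta$ with $|\alpha|+|\beta|\leq k$.
An analytic function is {\it holonomic} if a holonomic ideal annihilates it.
It is equivalent to require a non-zero linear ordinary differential equation
with polynomial coefficients in each variable (see, e.g., \cite{SST}).
We will check both conditions directly.

Sei, Takayama, Takemura, Nakayama, Nishiyama, Noro and Ohara \cite{source}
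proved three theorems on the Fisher-Bingham integral on $S^n$.
The first says that the integral is a holonomic function, and the second gives
a system of operators annihilating it. The third, which is our main subject,
gives $2n+2$ monomials spanning $R$ modulo this system.
We prove all three for every $n\geq 1$. None of our proofs relies on a result
from the references.

In Section \ref{sec:fbi}, we derive the system.
In Section \ref{sec:zero}, we prove the spanning theorem and deduce the
ordinary differential equations.
In Section \ref{sec:hol}, which is independent of Section \ref{sec:zero},
we show that the system generates a holonomic ideal of $D$.

The proof of the spanning theorem in \cite{source} is the only earlier one that
we know. Koyama, Nakayama, Nishiyama and Takayama extracted Pfaffian equations
from that proof in \cite{KNNT-hgd}, and they quote the theorem for the upper
bound when they show in \cite{KNNT-rank} that the dimension is exactly $2n+2$.
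The proof eliminates two kinds of derivations by induction and then treats
operators of orders two and three in separate lemmas. For order three, it
selects a square subsystem by a three-case rule, computes its matrix at a
diagonal value of the matrix parameter, and sorts the index triples to make the
matrix triangular.

We keep from \cite{source} the idea of testing at a diagonal matrix.
The simplification comes from applying the test to the ideal generated by the
symbols of the whole system, before any relations are selected.
At the test point all generators but one are monomials, and the remaining work
is the one-line identity (\ref{eq:cube}). No subsystem is chosen, no matrix is
computed, and there is no elimination step.
Bounding a dimension by means of symbols is a standard technique
(see, e.g., \cite[Section 1.4]{SST}), and a combination like (\ref{eq:cube})
occurs in the Gr\"obner basis of the diagonal system in
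\cite[Proposition 1]{KNNT-rank}.

The result of Section \ref{sec:hol} was conjectured in \cite{source} and proved
by Koyama \cite{koyama}. He identified the ideal with an integration ideal and
applied the theorem that integration preserves holonomicity.
Our count of monomials is close to the one he makes for the surface measure of
the sphere \cite[Proposition 1]{koyama}. A choice of weights lets us make it
for the Fisher-Bingham system itself, so that integration ideals are not needed.

\section{Differential Operators for the Fisher-Bingham Integral}
\label{sec:fbi}

We fix $n\geq 1$, and the indices $i,j$ run from $1$ to $n+1$.
Our variables $z_1,\ldots,z_d$ are $x_{ij}$ $(i\leq j)$, $y_i$ and $r$.
Let $x$ be the symmetric matrix with diagonal entries $x_{ii}$ and off-diagonal
entries $x_{ij}/2$, and put
$$
f(t)=t^Txt+\sum_i y_it_i=\sum_{i\leq j}x_{ij}t_it_j+\sum_i y_it_i .
$$
The {\it Fisher-Bingham integral} is
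\begin{equation} \label{eq:fbi}
F(x,y,r)=\int_{S^n(r)}e^{f(t)}|dt|=r^n\int_{S^n(1)}e^{f(ru)}|du|,
\end{equation}
where $S^n(r)\subset{\bf R}^{n+1}$ is the sphere of radius $r>0$ about the
origin, with its surface measure. The last expression extends $F$ to an entire
function on ${\bf C}^d$.

Let $\partial_{ij}$, $\partial_i$, $\partial_r$ be the derivations with respect
to $x_{ij}$, $y_i$, $r$. Put $\partial_y=(\partial_1,\ldots,\partial_{n+1})^T$
and $q_i=y_i+2(x\partial_y)_i$.
The {\it Fisher-Bingham system} consists of the operators
\begin{equation} \label{eq:system}
\begin{aligned}
A_{ij}&=\partial_{ij}-\partial_i\partial_j \quad (i\leq j), &\qquad
B&=\sum_i\partial_i^2-r^2,\\
C_{ij}&=q_j\partial_i-q_i\partial_j \quad (i<j), &
E&=r\partial_r-\sum_i q_i\partial_i-n .
\end{aligned}
\end{equation}
Expanding $q_i$ gives the operators with the same names in \cite{source}.
The list in \cite[Theorem 2]{source} has $\partial_{ij}$ in place of each
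$\partial_i\partial_j$ in $B$, $C_{ij}$ and $E$. This changes these operators
by left multiples of the $A_{ij}$ with polynomial coefficients, so the two
lists generate the same left ideal, in $D$ as well as in $R$.

\begin{theorem}[{\cite[Theorem 2]{source}}] \label{th:ann}
The operators {\rm (\ref{eq:system})} annihilate $F$.
\end{theorem}

{\it Proof}\/.
As in \cite{source}, we use rotations and scaling.
We may differentiate under the integral sign, since the sphere is compact.
On the integrand we have
$$
\partial_i\bullet e^f=t_ie^f,\qquad
\partial_{ij}\bullet e^f=t_it_je^f,\qquad
q_j\partial_i\bullet e^f=t_i\,\frac{\partial e^f}{\partial t_j}.
$$
The first two formulas and $\sum_i t_i^2=r^2$ give
$A_{ij}\bullet F=B\bullet F=0$.
By the third, $C_{ij}\bullet e^f$ is the derivative of $e^f$ along the rotations
of the $(t_i,t_j)$-plane. Its integral is zero because rotations preserve the
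measure. Finally, applying $r\partial_r$ to the last expression in
(\ref{eq:fbi}), we get
$$
r\partial_r\bullet F
=nF+\int_{S^n(r)}\sum_i t_i\,\frac{\partial e^f}{\partial t_i}\,|dt|
=\Bigl(n+\sum_i q_i\partial_i\Bigr)\bullet F .
$$
\QED

\section{Zero-Dimensionality of the Fisher-Bingham System}
\label{sec:zero}

\begin{theorem}[{\cite[Theorem 3]{source}}] \label{th:main}
Let $I$ be the left ideal of $R$ generated by {\rm (\ref{eq:system})}, and let
$L_S$ be the $K$-span of
$$
S=\{1,\ \partial_1,\ldots,\partial_{n+1},\ \partial_1^2,\ldots,\partial_n^2\}.
$$
Then $R=L_S+I$. Hence $\dim_K R/I\leq 2n+2$, and $I$ is zero-dimensional.
\end{theorem}

We give weight $1$ to $\partial_i$, weight $3$ to $\partial_{ij}$ and
$\partial_r$, and weight $0$ to the coefficients, which we write on the left.
Let $R_k$ be the space of operators all of whose terms have weight at most $k$,
so that $R_{-1}=0$.
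The {\it symbol} $\sigma(\ell)$ of a non-zero operator $\ell$ is its part of
highest weight, with $\partial_i,\partial_{ij},\partial_r$ replaced by
commuting variables $\xi_i,\xi_{ij},\xi_r$ of the same weights.
With $\xi=(\xi_1,\ldots,\xi_{n+1})^T$, the symbols of $A_{ij}$, $B$, $C_{ij}$,
$E$ are
\begin{equation} \label{eq:symbols}
\xi_{ij},\qquad \sum_i\xi_i^2,\qquad
2(x\xi)_j\,\xi_i-2(x\xi)_i\,\xi_j,\qquad r\xi_r .
\end{equation}
Let $P_k$ be the finite-dimensional $K$-space of homogeneous polynomials of
weight $k$ in $\xi_i,\xi_{ij},\xi_r$.
The theorem reduces to the following commutative statement, which we prove
after the reduction.

\begin{lemma} \label{lem:span}
For each $k\geq 0$, the space $P_k$ is spanned by those elements of $\sigma(S)$
and those monomial multiples of {\rm (\ref{eq:symbols})} which have weight $k$.
\end{lemma}

{\it Proof of Theorem \ref{th:main}}\/.
Moving a derivation past a coefficient adds only terms of lower weight.
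Hence $\sigma(m\ell)=\sigma(m)\sigma(\ell)$ for any monomial $m$ in the
derivations, and each spanning element in Lemma \ref{lem:span} is the symbol of
an operator in $S$ or in $I$. A $K$-linear combination of these operators
therefore cancels the part of weight $k$ of any given element of $R_k$.
Thus $R_k\subset L_S+I+R_{k-1}$, and induction on $k$ gives $R=L_S+I$.
\QED

{\it Proof of Lemma \ref{lem:span}}\/.
The lemma says that a certain finite matrix, whose entries are polynomials in
$x$ and $r$, has a non-zero minor of size $\dim_K P_k$.
A polynomial is non-zero if it is non-zero at one point. So it is enough to
prove the spanning statement over ${\bf C}$ at
$x={\rm diag}(1,2,\ldots,n+1)$, $r=1$.
There the polynomials (\ref{eq:symbols}) become
$$
\xi_{ij},\qquad \sum_i\xi_i^2,\qquad 2(j-i)\,\xi_i\xi_j\quad(i<j),\qquad \xi_r .
$$
The homogeneous ideal which they generate also contains
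\begin{equation} \label{eq:cube}
\xi_i^3=\xi_i\sum_j\xi_j^2-\sum_{j\neq i}\xi_j\,(\xi_i\xi_j).
\end{equation}
Hence it contains every monomial other than $1$, the $\xi_i$ and the $\xi_i^2$.
These lie in $\sigma(S)$, except for $\xi_{n+1}^2$, which is congruent to
$-\xi_1^2-\cdots-\xi_n^2$. Taking the parts of weight $k$, we obtain the lemma.
\QED

\begin{corollary}[{\cite[Theorem 1]{source}}] \label{cor:ode}
In each of its variables, $F$ satisfies a non-zero linear ordinary differential
equation of order at most $2n+2$ whose coefficients are polynomials in $x,y,r$.
\end{corollary}

{\it Proof}\/.
For any variable $z$, Theorem \ref{th:main} shows that a non-trivial $K$-linear
combination of $1,\partial_z,\ldots,\partial_z^{2n+2}$ lies in $I$.
We clear its denominators and apply Theorem \ref{th:ann}.
\QED

\section{Holonomicity of the Fisher-Bingham System}
\label{sec:hol}

We now work in $D$, where we may give weights to the variables as well as to
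the derivations.

\begin{theorem}[\cite{koyama}] \label{th:hol}
The left ideal $J$ of $D$ generated by {\rm (\ref{eq:system})} is holonomic.
In particular, $F$ is annihilated by a holonomic ideal.
\end{theorem}

{\it Proof}\/.
In this proof we use the weights
$$
\begin{array}{c|cccc}
\mbox{letter} & x_{ij},\ r & \partial_i & y_i & \partial_{ij},\ \partial_r\\
\hline
\mbox{weight} & 1 & 2 & 4 & 6
\end{array}
$$
We order the monomials $z^\alpha\partial_z^\beta$ by weight, and break ties
lexicographically with
$y_1\succ\cdots\succ y_{n+1}\succ\partial_1\succ\cdots\succ\partial_{n+1}$,
followed by the other letters in any fixed order.
The leading monomials of $A_{ij}$, $B$, $C_{ij}$, $E$ are then
\begin{equation} \label{eq:leading}
\partial_{ij},\qquad \partial_1^2,\qquad y_i\partial_j\quad(i<j),\qquad
r\partial_r .
\end{equation}
Call a monomial {\it reduced} if, regarded as a commutative monomial, it is
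divisible by none of these.
Up to terms of lower weight, monomials in $D$ multiply by adding exponents.
So a monomial which is not reduced is congruent modulo $J$ to a linear
combination of smaller monomials. There are only finitely many monomials of
bounded weight, and those in $D_k$ have weight at most $6k$.
Hence every element of $D_k$ is congruent to a linear combination of reduced
monomials of weight at most $6k$.

Take a reduced monomial. Let $l$ be the largest index such that $\partial_l$
occurs in it, and put $l=1$ if there is none.
By (\ref{eq:leading}), no $y_i$ with $i<l$ occurs. So the monomial is $1$ or
$\partial_1$ times a commutative monomial in
$$
x_{ij}\ \ (i\leq j),\qquad
\partial_2,\ldots,\partial_l,\ y_l,\ldots,y_{n+1},\qquad
\mbox{one of $r$ and $\partial_r$}.
$$
The middle group has $n+1$ letters, so the whole list has exactly $d$ letters.
Counting the choices, we obtain
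$$
\dim_{\bf C}D_k/(D_k\cap J)\leq 4(n+1)(6k+1)^d=O(k^d).
$$
The last assertion of the theorem follows from Theorem \ref{th:ann}.
\QED

\begin{example} \rm
For the circle, $n=1$, we have $d=6$ and
$$
C_{12}=x_{12}(\partial_1^2-\partial_2^2)
+2(x_{22}-x_{11})\partial_1\partial_2+y_2\partial_1-y_1\partial_2 .
$$
Each of our two arguments uses a single term of this operator.
At the test point of Lemma \ref{lem:span}, its symbol is $2\xi_1\xi_2$.
In the order used for Theorem \ref{th:hol}, its leading term is
$-y_1\partial_2$.
\end{example}

\end{document}
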